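# Quantile inference for asymmetric power GARCH models without independence, stationarity or moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional quantile model restricts a single quantile of financial returns, but its asymptotic theory has needed either a stable return process or stationary innovations. This paper removes both requirements for the first order asymmetric power GARCH model with unknown power. Apart from a local density condition and a positive chance of gains, the innovation law may depend arbitrarily on time and on the past. The volatility may therefore move between recurrent and explosive behavior without ever settling. We construct a balanced quantile estimator of any regular scalar function of the slopes and the power. It is root-$n$ consistent and its $t$-ratio is asymptotically standard normal, uniformly over all such processes. With i.i.d. innovations it has the variance of optimally weighted quantile regression. In contrast, hybrid quantile regression can fail to be root-$n$ consistent in this model even when it is given the true volatility.

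## 1. Introduction

The ARCH and GARCH models of Engle (1982) and Bollerslev (1986) are standard tools for computing Value-at-Risk (VaR). The asymmetric power GARCH (PGARCH) model of Pan et al. (2008) adds a leverage effect and a free exponent:

$$
\epsilon_t=v_t\eta_t,\qquad v_t=h_t^{1/\delta_0},\qquad
h_{t+1}=\omega_0+\alpha_{0+}(\epsilon_t^+)^{\delta_0}+\alpha_{0-}(-\epsilon_t^-)^{\delta_0}+\beta_0h_t. \tag{1.1}
$$

Here $x^+=\max(x,0)$, $x^-=\min(x,0)$, and all five parameters are positive. Fix $\tau\in(0,1)$, and let the returns be adapted to a filtration $\{\mathcal F_t\}$. Then $v_t$ is the VaR at level $\tau$ when

$$
P(\eta_t<-1\mid\mathcal F_{t-1})=\tau. \tag{1.2}
$$

A PGARCH model with continuous i.i.d. innovations and a negative $\tau$th quantile satisfies (1.2) after rescaling. Upper quantiles are treated by changing the sign of the data. With nothing assumed beyond (1.2), the model is a CAViaR model in the sense of Engle and Manganelli (2004). It contains their symmetric absolute value, asymmetric slope and indirect GARCH specifications with positive coefficients.

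The existing theory follows two routes. The first assumes that the returns are stable, through stationarity, mixing, or uniform laws of large numbers with moment bounds. Examples are Engle and Manganelli (2004), Komunjer (2005), Lee and Noh (2013), Zheng et al. (2018) and Zhu et al. (2023).

The second route takes $\{\eta_t\}$ to be i.i.d. and separates cases by the sign of the Lyapunov exponent

$$
\gamma_0=E\log a_0(\eta_t),\qquad a_0(x)=\alpha_{0+}(x^+)^{\delta_0}+\alpha_{0-}(-x^-)^{\delta_0}+\beta_0. \tag{1.3}
$$

See Jensen and Rahbek (2004), Francq and Zakoïan (2012, 2013) and Tao et al. (2024). Linton et al. (2010) allowed dependent but stationary innovations. Wang et al. (2019), the starting point of this paper, proved asymptotic normality of hybrid quantile estimators of the slopes in stationary and non-stationary cases. They assumed i.i.d. innovations, a known power and a moment condition.

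Both routes restrict the part of the distribution that a quantile model is meant to leave free. Under (1.2), skewness and tail weight may change with the market. There need be no Lyapunov exponent, and the sample information matrix need not converge. We ask whether ordinary root-$n$ inference is still possible.

Our first contribution is an affirmative answer. We estimate regular scalar functions of $(\alpha_{0+},\alpha_{0-},\beta_0,\delta_0)$ at rate $n^{-1/2}$, with no logarithmic loss and with a uniformly standard normal $t$-ratio (Theorem 3.1). No stationarity, ergodicity, mixing or moment condition is placed on $\epsilon_t$ or on $\eta_t$. For i.i.d. innovations the limiting variance is that of optimally weighted quantile regression, whatever the sign of $\gamma_0$ (Theorem 3.2). To our knowledge, no earlier root-$n$ limit theory for a GARCH-type quantile model allows innovation laws that change arbitrarily.

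Our second contribution explains why a new estimator is used. There is a process in the model for which the weighted quantile regression of Wang et al. (2019) is not root-$n$ consistent for the slopes, even with an error-free first step (Theorem 3.3). Information on the intercept can arrive at data-dependent times, and the resulting error passes to the slopes.

The remedy is a predictable instrument, steered so that nuisance effects cancel and its sum of squares is asymptotically nonrandom. It draws on several earlier ideas:

- Predictable decorrelating weights were proposed for adaptive linear regression by Deshpande et al. (2018).
- Sequential variance stabilization appears in Luedtke and van der Laan (2016) and Hadad et al. (2021).
- Our feedback rule and its blockwise analysis adapt the drift-plus-penalty method of Neely (2010).
- Estimation of GARCH models by absolute deviations on the logarithmic scale is due to Peng and Yao (2003).

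For general adaptive linear designs a logarithmic loss is unavoidable (Khamaru et al., 2021). It can be avoided here because the recursion (1.1) keeps producing information on the slopes, whatever the past has been.

Section 2 describes the estimator, Section 3 states its properties, and Section 4 gives the resulting tests. Section 5 concludes, and the Appendix contains the proofs.

We write $\|\cdot\|$ for the Euclidean norm, $A'$ for a transpose, $\mathrm I(\cdot)$ for an indicator, and $\Phi$ for the standard normal distribution function. We set $\log0=-\infty$, $0\log0=0$ and $[x]_M=\max\{-M,\min(x,M)\}$.

## 2. The balanced conditional quantile estimation

For $\theta=(\omega,\alpha_+,\alpha_-,\beta,\delta)'$, define $h_1(\theta)=1$ and

$$
h_{t+1}(\theta)=\omega+\alpha_+(\epsilon_t^+)^\delta+\alpha_-(-\epsilon_t^-)^\delta+\beta h_t(\theta). \tag{2.1}
$$

We use the coordinates

$$
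u=(u_1,\dots,u_5)'=\delta^{-1}(\log\omega,\log\alpha_+,\log\alpha_-,\log\beta,1)'.
$$

The parameter space $\mathcal U$ is a compact box in $\mathbb R^4\times(0,\infty)$, and $u^0$ is the true value. The subvector $\bar u=(u_2,\dots,u_5)'$ is a smooth reparametrization of $(\alpha_+,\alpha_-,\beta,\delta)'$.

The target is $\psi_0=\psi(\bar u^0)$, where $\psi$ is twice continuously differentiable and has a nonvanishing gradient. Examples are $\alpha_+$, $\alpha_-$, $\beta$, $\delta$ and $\alpha_+-\alpha_-$.

Let $\ell_t(u)=\delta^{-1}\log h_t(\theta)$ be the fitted log VaR. Write its gradient as $G_t(u)=(z_t(u),g_t(u)')'$. The intercept component is

$$
z_t(u)=\omega(1+\beta+\dots+\beta^{t-2})/h_t(\theta)\in[0,1].
$$

Let $p_t=(p_{t1},\dots,p_{t4})'$ consist of the four terms on the right of (2.1), each divided by $h_{t+1}(\theta)$. Put $\mathrm{Ent}(p)=-\sum_ip_i\log p_i$. Differentiation gives $G_1(u)=0$ and

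$$
G_{t+1}(u)=p_{t4}G_t(u)+\big(p_t',\mathrm{Ent}(p_t)\big)'. \tag{2.2}
$$

Set $Y_t=\log(-\epsilon_t^-)$ and

$$
n_0=\lceil n/\log n\rceil,\qquad b=n^{-1/5},\qquad\lambda=n^{-1/2},\qquad M=\log n.
$$

*Step 1* (Pilot estimation on the logarithmic scale). Take a measurable minimizer

$$
\tilde u_N\in\operatorname*{argmin}_{u\in\mathcal U}\sum_{t=1}^N\big[\tau\ell_t(u)+\{Y_t-\ell_t(u)\}^+\big].
$$

Divide the times $n_0<t\le n$ into consecutive epochs. An epoch beginning at $N+1$ uses the pilot $\tilde u=\tilde u_N$ and the number $V=1+\sum_{t\le N}z_t(\tilde u)^2$. It consists of those $t\in(N,n]$ for which

$$
\sum_{i=N+1}^tz_i(\tilde u)^2\le V\log n.
$$

Membership of $t$ in an epoch is known at time $t-1$. Within the epoch, let $\tilde\psi_t$ and $e$ be the value and the gradient of $\psi$ at the pilot. Put $\tilde\ell_t=\ell_t(\tilde u)$ and

$$
x_t=\frac{e'g_t(\tilde u)}{\|e\|^2},\qquad
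k_t=\begin{pmatrix}(n/V)^{1/2}z_t(\tilde u)\\ g_t(\tilde u)-e\,x_t\end{pmatrix},
$$

$$
\tilde I_t=\mathrm I(Y_t>\tilde\ell_t),\qquad\tilde f_t=\frac{\mathrm I(|Y_t-\tilde\ell_t|\le b)}{2b}.
$$

Thus $x_t$ is the regressor for the target, and $k_t$ collects the nuisance regressors.

*Step 2* (Construction of the instrument). Start from $s_{n_0+1}=0$, and set $\mu_t=0\in\mathbb R^5$ at the beginning of each epoch. At time $t$ compute $r_t=x_t-\mu_t'k_t$, $\bar r_t=[r_t]_M$ and

$$
w_t=\begin{cases}[\bar r_t/s_t]_M,&s_t>0,\\ M\{2\,\mathrm I(\bar r_t\ge0)-1\},&s_t\le0.\end{cases} \tag{2.3}
$$

After observing $\epsilon_t$, update

$$
\mu_{t+1}=\mu_t+\lambda\tilde f_tw_tk_t,\qquad s_{t+1}=s_t+\lambda(w_t^2-1). \tag{2.4}
$$

*Step 3* (Correction of the pilot). With sums over $n_0<t\le n$, let $A_n=\sum\tilde f_tw_tx_t$ and define

$$
\hat\psi_n=\frac{\sum w_t(\tilde I_t-\tau+\tilde f_tx_t\tilde\psi_t)}{A_n},\qquad
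\widehat{\mathrm{se}}_n=\frac{\{\tau(1-\tau)\sum w_t^2\}^{1/2}}{A_n}. \tag{2.5}
$$

They may be defined arbitrarily if $A_n\le0$.

The instrument $w_t$ is $\mathcal F_{t-1}$-measurable, and it maximizes $w\bar r_t-s_tw^2/2$ over $|w|\le M$. The first update in (2.4) makes it nearly orthogonal to the nuisance regressors under the unknown density weights. The second holds its average square near one. Neither $\mu_t$ nor $s_t$ is required to converge.

## 3. Asymptotic properties of the balanced quantile estimator

Fix $c_0\in(0,1)$, and let $X_t=\log(-\eta_t^-)$.

**Assumption 3.1.** Equations (1.1) and (1.2) hold for all $t\ge1$, with $u^0\in\mathcal U$. The initial value $v_1$ is $\mathcal F_0$-measurable, and $|\log v_1|\le1/c_0$.

**Assumption 3.2.** On $[-c_0,c_0]$, the conditional law of $X_t$ given $\mathcal F_{t-1}$ has a density $f_t$. It satisfies $c_0\le f_t\le1/c_0$ and has Lipschitz constant at most $1/c_0$.

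**Assumption 3.3.** $P(\eta_t\ge c_0\mid\mathcal F_{t-1})\ge c_0$.

Assumption 3.2 is the usual local density condition of quantile regression, with $f_t$ allowed to be random and time-varying. Assumption 3.3 makes $\alpha_{0+}$ identifiable. Let $\mathcal P$ be the class of all processes satisfying the three assumptions. Any $u^0\in\mathcal U$, combined with any history-dependent choice of conditional laws obeying them, generates a member of $\mathcal P$.

**Theorem 3.1.** *There is a constant $C$, depending only on $\tau,c_0,\mathcal U$ and $\psi$, for which the following hold as $n\to\infty$.*

*(i) [Normality]*
$$
\sup_{P\in\mathcal P}\sup_{x\in\mathbb R}\left|P\left(\frac{\hat\psi_n-\psi_0}{\widehat{\mathrm{se}}_n}\le x\right)-\Phi(x)\right|\to0.
$$

*(ii) [Root-$n$ rate]*
$$
\inf_{P\in\mathcal P}P\big(0<\widehat{\mathrm{se}}_n\le C/\sqrt n\big)\to1.
$$
*Hence $\sqrt n(\hat\psi_n-\psi_0)=O_p(1)$ uniformly over $\mathcal P$.*

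*(iii) [Forecasts] The out-of-sample VaR forecasts $\tilde v_t=\exp(\tilde\ell_t)$ satisfy*
$$
\inf_{P\in\mathcal P}P\Big(\sum_{n_0<t\le n}\log^2(\tilde v_t/v_t)\le(\log n)^C\Big)\to1.
$$

Next let $\eta_t$ be identically distributed and independent of $\mathcal F_{t-1}$, with density $f$ at $-1$. If $\gamma_0<0$, let $h_t^\circ$ be the stationary solution of $h_{t+1}^\circ=\omega_0+a_0(\eta_t)h_t^\circ$. If $\gamma_0\in[0,\infty]$, set $1/h_t^\circ=0$. Let $G_t^\circ$ be the stationary solution of (2.2) with $p_t$ replaced by

$$
p_t^\circ=\frac{\big(\omega_0/h_t^\circ,\ \alpha_{0+}(\eta_t^+)^{\delta_0},\ \alpha_{0-}(-\eta_t^-)^{\delta_0},\ \beta_0\big)'}{\omega_0/h_t^\circ+a_0(\eta_t)}.
$$

Put $J=E(G_t^\circ G_t^{\circ\prime})$, let $\bar J$ be its lower right $4\times4$ block, and let $e_0=\nabla\psi(\bar u^0)$.

**Theorem 3.2.** *For a process in $\mathcal P$ with such innovations, $n\,\widehat{\mathrm{se}}_n^2\to_p\sigma^2$ and $\sqrt n(\hat\psi_n-\psi_0)\to_dN(0,\sigma^2)$, where:*

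*(i) [Stationary case] if $\gamma_0<0$, then $\sigma^2=\tau(1-\tau)f^{-2}(0,e_0')J^{-1}(0,e_0')'$;*

*(ii) [Boundary and explosive cases] if $\gamma_0\ge0$, then $\sigma^2=\tau(1-\tau)f^{-2}e_0'\bar J^{-1}e_0$.*

Finally, consider the second step of Wang et al. (2019) with the true $h_t$ supplied. For $\delta_0=1$, and with our sign convention, it is

$$
(\check\omega_n,\check\alpha_{n+},\check\alpha_{n-},\check\beta_n)'\in\operatorname*{argmin}_{\phi}\sum_{t=2}^n\frac{\rho_\tau(\epsilon_t+\phi'Z_t)}{h_t}. \tag{3.1}
$$

Here $Z_t=(1,\epsilon_{t-1}^+,-\epsilon_{t-1}^-,h_{t-1})'$ and $\rho_\tau(x)=x\{\tau-\mathrm I(x<0)\}$. The minimum is over $\mathbb R^4$, or over a closed box having the true value in its interior.

**Theorem 3.3.** *For every $\tau<1/2$ and suitable $c_0$ and $\mathcal U$, there are a process in $\mathcal P$ with $\delta_0=1$ and sample sizes $n_j\to\infty$ such that*

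$$
\sqrt{n_j}\,\big\|(\check\alpha_{n_j+},\check\alpha_{n_j-},\check\beta_{n_j})-(\alpha_{0+},\alpha_{0-},\beta_0)\big\|\to_p\infty.
$$

**Remark 1.** The variance in Theorem 3.2(i) is the efficiency bound for a single conditional quantile restriction (Komunjer and Vuong, 2010). Estimators that exploit the i.i.d. assumption can be more precise when it is true. At $\gamma_0=0$ we need neither the restriction on $\beta$ nor the extra decay assumption used by Wang et al. (2019). The unknown power, which they left open, is estimated together with the slopes.

**Remark 2.** The intercept must be excluded from Theorem 3.1, since it is not consistently estimable in explosive i.i.d. submodels (Francq and Zakoïan, 2012). The bound on $v_1$ serves only for uniformity. For a fixed process, conditioning on $\{|\log v_1|\le K\}$ and letting $K\to\infty$ extends normality and root-$n$ consistency to any positive $\mathcal F_0$-measurable $v_1$.

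## 4. Asymmetry, power and strict stationarity tests

Let $\hat S_n=\hat\psi_n/\widehat{\mathrm{se}}_n$, and fix a significance level $\underline\alpha$. The next result follows directly from Theorem 3.1(i)–(ii).

**Corollary 4.1.** *The probability of $\{|\hat S_n|>\Phi^{-1}(1-\underline\alpha/2)\}$ tends to $\underline\alpha$ uniformly over $\{P\in\mathcal P:\psi_0=0\}$. For any $K_n\to\infty$, it tends to one uniformly over $\{P\in\mathcal P:\sqrt n|\psi_0|\ge K_n\}$.*

### 4.1. Testing for asymmetry and for the power

The choice $\psi=\alpha_+-\alpha_-$ tests for leverage at level $\tau$. With i.i.d. innovations all conditional quantiles are proportional, so symmetry at one nonzero quantile implies symmetry at every level. Under (1.2) the hypothesis concerns level $\tau$ alone, and the test remains valid when other quantiles respond asymmetrically.

The choices $\psi=\delta-1$ and $\psi=\delta-2$ test the linear and quadratic specifications.

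### 4.2. Testing for strict stationarity

The violations $I_t=\mathrm I(\epsilon_t<-v_t)$ are i.i.d. Bernoulli$(\tau)$, and

$$
h_{t+1}\ge(\beta_0+\alpha_{0-}I_t)h_t. \tag{4.1}
$$

Take $\psi=\tau\log(\alpha_-+\beta)+(1-\tau)\log\beta$. If $\psi_0>0$, then $v_t\to\infty$ almost surely, so $\{\epsilon_t\}$ is not tight. Rejecting strict stationarity when $\hat S_n>\Phi^{-1}(1-\underline\alpha)$ therefore has asymptotic level at most $\underline\alpha$. The test is conservative: it targets only the non-stationarity that the quantile equation itself forces.

## 5. Conclusion

One correctly specified conditional quantile, with local regularity, suffices for root-$n$ Gaussian inference on the slopes and the power of a PGARCH model. The innovations and the volatility need not have any long-run law. Weighted quantile regression does not have this property, and the balancing step restores it. The results cover first order models with positive coefficients. The tuning constants were chosen for the proofs, and finite-sample performance has not been studied here.

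## Appendix: Proofs

To obtain uniformity, we work along an arbitrary sequence of processes $P_n\in\mathcal P$, with $n$ large. Through the proof of Theorem 3.1, the constants $c,C>0$ and $\rho\in(0,1)$ do not depend on $n$ or on the process, and they may change between occurrences. The symbol $L$ denotes a quantity $(\log n)^C$. We write $B_n\lesssim b_n$ if $P_n(|B_n|\le Lb_n)\to1$.

Let $\ell_t=\log v_t$, so that $X_t=Y_t-\ell_t$. Let $\Lambda=\lceil\log^2n\rceil$. Let $\mathcal E_n$ be the event that every $\Lambda$ consecutive times in $[1,n]$ contain a violation. Then $P_n(\mathcal E_n^c)\le n(1-\tau)^\Lambda\to0$.

As a function of $u$ and $\ell_t(u)$, the value $\ell_{t+1}(u)$ has partial derivatives $(p_t',\mathrm{Ent}(p_t))'$ and $p_{t4}$. The first has norm at most 2, and the second lies in $(0,1)$. Hence

$$
|\ell_{t+1}(u)-\ell_{t+1}(u^*)|\le|\ell_t(u)-\ell_t(u^*)|+2\|u-u^*\|. \tag{A.1}
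$$

The same holds with $u^*=u^0$ and the true $\ell_t,\ell_{t+1}$ in place of $\ell_t(u^*),\ell_{t+1}(u^*)$.

Also, $h_t-h_t(\theta_0)=\beta_0^{t-1}(h_1-1)$ and $h_t(\theta_0)/h_t\ge\min(1,1/h_1)$. So (4.1) gives

$$
|\ell_t(u^0)-\ell_t|\le C\rho^{I_1+\dots+I_{t-1}}. \tag{A.2}
$$

On $\mathcal E_n$ these errors sum to at most $C\Lambda$ over $t\le n$, and they are below $n^{-2}$ for $t>n_0$.

We use five lemmas. Lemma A.1 expands the fitted log VaR without requiring an accurate intercept. Lemma A.2 shows that information on the slopes arrives at every date. Lemmas A.3 and A.4 treat the pilots, and Lemma A.5 treats the instrument.

**Lemma A.1.** *Let $\mathcal U_n=\{u\in\mathcal U:\|\bar u-\bar u^0\|\le n^{-1/3}\}$. For $u,u^*\in\mathcal U_n$, put $\kappa=u_5$, $\bar\Delta=\bar u^*-\bar u$ and*

$$
\zeta=\kappa\big[\exp\{(u_1^*-u_1)/\kappa\}-1\big],\qquad\varrho_t=|\zeta|\{z_t(u)+1/n\}+\|\bar\Delta\|.
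$$

*On $\mathcal E_n$, for all $t\le n$:*

*(i) $|\ell_t(u)-\ell_t|\le C$ and $\|G_t(u)\|\le L$;*

*(ii) $z_t(u^*)+1/n\le C\{z_t(u)+1/n\}$;*

*(iii) $|\ell_t(u^*)-\ell_t(u)-\zeta z_t(u)-g_t(u)'\bar\Delta|\le L\varrho_t^2$ and $\|G_t(u^*)-G_t(u)\|\le L\varrho_t$;*

*(iv) $|\zeta|z_t(u)\le C|\ell_t(u^*)-\ell_t(u)|+L\|\bar\Delta\|$.*

*Proof.* Changing the intercept and the initial value by bounded factors changes $h_t$ by a bounded factor. Thus $|\ell_t(u_1,\bar u^0)-\ell_t|\le C_1$ for a constant $C_1$.

We show by induction that $|\ell_t(u)-\ell_t|\le C_1+1$ throughout the convex set $\mathcal U_n$. Suppose this holds before time $t$. At a violation $i<t$ we have $|\epsilon_i|\ge c\exp\{\ell_i(u)\}$, so $p_{i4}\le\rho$. By (2.2), $\|G_t(u)\|\le C\Lambda$. Therefore

$$
|\ell_t(u)-\ell_t(u_1,\bar u^0)|\le C\Lambda n^{-1/3}\le1,
$$

which completes the induction and proves (i).

Unrolling (2.1) writes $h_t(\theta)$ as a sum of at most $2t$ positive terms $\exp(y_k/\kappa)$. The exponents have the forms

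$$
u_1+ju_4,\qquad u_i+ju_4+\log|\epsilon_{t-1-j}|\quad(i=2\text{ or }3),\qquad(t-1)u_4.
$$

Call the coefficient of $u_4$ the lag. Let $\pi_k$ be the share of term $k$ in the sum, and let

$$
\xi_k=(\partial y_k/\partial u_1,\dots,\partial y_k/\partial u_4,-\log\pi_k)'.
$$

Direct differentiation gives

$$
G_t=\sum_k\pi_k\xi_k,\qquad\nabla\log\pi_k=\frac{\xi_k-G_t}{\kappa},\qquad\nabla^2\ell_t(u)=\frac{\mathrm{Cov}_\pi(\xi)}{\kappa}.
$$

A term of lag $j$ has $\pi_k\le p_{t-1,4}\cdots p_{t-j,4}\le\rho^{\lfloor j/\Lambda\rfloor}$. Hence $\|\xi_k\|\le C\Lambda(1+|\log\pi_k|)$. The terms with $\pi_k\le n^{-3}$ contribute at most $1/n$ to $\sum_k\pi_k(1+\|\xi_k\|)^2$. All other terms have $\|\xi_k\|\le L$.

The first coordinate of $\xi_k$ is an indicator whose mean under $\pi$ is $z_t$. It follows that

$$
\|\nabla^2\ell_t(u)\|\le L,\qquad\|\nabla z_t(u)\|\le L\{z_t(u)+1/n\},\qquad\frac{\partial z_t}{\partial u_1}=\frac{z_t(1-z_t)}{\kappa}. \tag{A.3}
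$$

Integrating the derivatives of $\log(z_t+1/n)$, first in $u_1$ and then in $\bar u$, gives (ii).

For a change in the intercept alone we have exactly

$$
\ell_t(u_1^*,\bar u)-\ell_t(u)=\kappa\log\{1+\zeta z_t(u)/\kappa\}.
$$

The argument of the logarithm lies in $[c,C]$. So this difference equals $\zeta z_t+O(\zeta^2z_t^2)$, and its modulus is at least $c|\zeta|z_t$.

Since $|u_1^*-u_1|\le C|\zeta|$ and $\partial G_t/\partial u_1=\nabla z_t$, this change moves $G_t$ by at most $L|\zeta|(z_t+1/n)$. A Taylor expansion in $\bar u$, using (A.3), now proves (iii) and (iv). $\square$

**Lemma A.2.** *Fix $K>0$ and a compact box in $\mathbb R^4\times(0,\infty)$. There is $c>0$ such that, for all $\mathcal F_{t-1}$-measurable $u,u^*$ in this box,*

$$
P\Big(\max_{t\le i\le t+2}|\ell_i(u)-\ell_i(u^*)|\ge c\|\bar u-\bar u^*\|\ \Big|\ \mathcal F_{t-1}\Big)\ge c \tag{A.4}
$$

*on the event $\{|\ell_t(u^*)-\ell_t|\le K\}$. On the same event, every $\mathcal F_{t-1}$-measurable $\Delta=(\Delta_1,\bar\Delta')'\in\mathbb R^5$ satisfies*

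$$
P\Big(\max_{t\le i\le t+2}|G_i(u^*)'\Delta|\ge c\|\bar\Delta\|\ \Big|\ \mathcal F_{t-1}\Big)\ge c. \tag{A.5}
$$

*Proof.* Put $d_i=\ell_i(u)-\ell_i(u^*)$, $\kappa=u_5$ and $\kappa^*=u_5^*$. If $|d_t|\ge1$, then (A.4) is immediate, so assume $|d_t|<1$. Define

$$
F(x,y,\kappa)=\kappa\log(e^{x/\kappa}+e^{y/\kappa}),\qquad m_i(u)=F(u_1,u_4+\ell_i(u),\kappa)-\ell_i.
$$

The function $F$ is 1-Lipschitz in each argument. For $i=t,t+1$, both $m_i(u)$ and $m_i(u^*)$ lie in a fixed compact interval. This follows from (A.1) and $\ell_i\ge-C$. Moreover,

$$
\ell_{i+1}(u)-\ell_i=\begin{cases}F(m_i(u),u_3+X_i,\kappa),&\eta_i\le0,\\F(m_i(u),u_2+\log\eta_i,\kappa),&\eta_i>0.\end{cases}
$$

Put

$$
\iota_i^-=|m_i(u)-m_i(u^*)|+|u_3-u_3^*|+|\kappa-\kappa^*|,\qquad\iota_i=\iota_i^-+|u_2-u_2^*|.
$$

Then $|d_{i+1}|\le\iota_i$. We first show that

$$
P(|d_{i+1}|\ge c\,\iota_i\mid\mathcal F_{i-1})\ge c,\qquad i=t,t+1. \tag{A.6}
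$$

Consider the map sending $(m,u_3,\kappa)$ to the function $x\mapsto F(m,u_3+x,\kappa)$ on $[-c_0,c_0]$. It is injective. Indeed, the function extends analytically to $\mathbb R$, its two asymptotes determine $m$ and $u_3$, and its value at $x=m-u_3$ is $m+\kappa\log2$.

The derivative of the map is also injective. The three partial derivatives are $1-p$, $p$ and $\mathrm{Ent}(p,1-p)$, where $p$ runs over an interval as $x$ varies. These functions are linearly independent.

By compactness, the two functions associated with $u$ and $u^*$ differ by at least $c\,\iota_i^-$ in supremum norm. Their difference has Lipschitz constant at most $C\iota_i^-$. So its modulus is at least $c\,\iota_i^-/2$ on a subinterval whose length is bounded below. By Assumption 3.2, $|d_{i+1}|\ge c\,\iota_i^-$ with conditional probability at least $c$.

On $\{\eta_i\ge c_0\}$, the derivative of $F$ in its second argument is bounded below. On that event, therefore,

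$$
|d_{i+1}|\ge c_1|u_2-u_2^*|-\iota_i^-
$$

for some $c_1>0$. Use this bound and Assumption 3.3 when $\iota_i^-\le c_1|u_2-u_2^*|/2$, and the preceding bound otherwise. This proves (A.6).

It remains to separate $u_4$ from the intercept. Let $h_i^*=\exp\{\ell_i(u^*)/\kappa^*\}\ge c$ and

$$
\nu_i=(e^{u_4/\kappa^*}-e^{u_4^*/\kappa^*})+(e^{u_1/\kappa^*}-e^{u_1^*/\kappa^*})/h_i^*.
$$

Replacing $\kappa$ by $\kappa^*$ and $\ell_i(u)$ by $\ell_i(u^*)$ changes $m_i(u)$ by at most $|\kappa-\kappa^*|+|d_i|$. After this replacement, $m_i(u)-m_i(u^*)$ is $\kappa^*$ times the log ratio of two numbers in $[c,C]$ whose difference is $\nu_i$. Thus $|\nu_i|\le C(\iota_i+|d_i|)$.

With $R=h_{t+1}^*/h_t^*$, the intercept cancels:

$$
R\nu_{t+1}-\nu_t=(R-1)(e^{u_4/\kappa^*}-e^{u_4^*/\kappa^*}).
$$

For $X_t\in[-c_0,c_0]$, the ratio $R$ is bounded and its derivative in $X_t$ is bounded below. Hence $\{R\le C,\ |R-1|\ge c\}$ has conditional probability at least $c$. On this event,

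$$
\|\bar u-\bar u^*\|\le C_2(|d_t|+\iota_t+\iota_{t+1}).
$$

If $|d_t|+\iota_t\ge\|\bar u-\bar u^*\|/(2C_2)$, then (A.4) is either immediate or follows from (A.6) at $i=t$. Otherwise $\iota_{t+1}\ge\|\bar u-\bar u^*\|/(2C_2)$ on the event just described, and (A.6) at $i=t+1$ proves (A.4).

For (A.5), apply (A.4) in a slightly larger box to $u=u^*+\Delta/j$. Let $j\to\infty$ and use the reverse Fatou lemma. $\square$

**Lemma A.3.** *Let $\varphi(x)=\min(x^2,|x|)$, and let $\bar\Delta_N$ consist of the last four coordinates of $u^0-\tilde u_N$. Then*

$$
\max_{n_0\le N\le n}\sum_{t\le N}\varphi\{\ell_t(\tilde u_N)-\ell_t\}\lesssim1,\qquad\max_{n_0\le N\le n}\|\bar\Delta_N\|\lesssim n^{-1/2}.
$$

*Proof.* Put $d_t=\ell_t(u)-\ell_t$ and $Q_N(u)=\sum_{t\le N}\varphi(d_t)$. The excess loss at time $t$ is

$$
W_t(u)=\tau d_t+(X_t-d_t)^+-X_t^+.
$$

It satisfies $|W_t|\le|d_t|$ and

$$
E(W_t\mid\mathcal F_{t-1})=\int_0^{d_t}\{\tau-P(X_t>x\mid\mathcal F_{t-1})\}\,dx\ge c\,\varphi(d_t).
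$$

Take an $n^{-3}$-net of $\mathcal U$ with at most $Cn^{15}$ points. By (A.1), passing to the nearest net point changes $Q_N$ and $\sum_{t\le N}W_t$ by at most $C/n$.

Since $d_t$ is predictable, Hoeffding's lemma shows that

$$
\exp\Big[a\sum_{t\le N}\{E(W_t\mid\mathcal F_{t-1})-W_t\}-\frac{a^2}{2}\sum_{t\le N}d_t^2\Big]
$$

is a supermartingale for every $a>0$. Apply Ville's maximal inequality at each net point and each $a=2^{-j}\in[n^{-3},1]$. By (A.1), $\sum_{t\le n}d_t^2\le Cn^3$, so we may then choose $a$ of order $(1+\sum_{t\le N}d_t^2)^{-1/2}$. With probability tending to one, for all net points and all $N\le n$,

$$
\sum_{t\le N}W_t\ge cQ_N-C\log n\,\Big(1+\sum_{t\le N}d_t^2\Big)^{1/2}.
$$

We have $|d_1|\le C$ and $|d_{t+1}|\le|d_t|+C$. If $d_{\max}=\max_{t\le N}|d_t|$ is large, at least $c\,d_{\max}$ of the $|d_t|$ therefore exceed $d_{\max}/2$. Thus $d_{\max}\le C(1+Q_N)^{1/2}$, and $\sum_{t\le N}d_t^2\le C(1+Q_N)^{3/2}$. Consequently, for all $u\in\mathcal U$,

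$$
\sum_{t\le N}W_t(u)\ge cQ_N(u)-C\log n\,\{1+Q_N(u)\}^{3/4}.
$$

On $\mathcal E_n$, minimality and (A.2) give $\sum_{t\le N}W_t(\tilde u_N)\le\sum_{t\le N}W_t(u^0)\le C\Lambda$. Hence $Q_N(\tilde u_N)\le C\log^4n$.

Next apply (A.4) with $u^*=u^0$ to disjoint triples of times. Use Azuma's inequality and a union bound over the net. Outside an event of probability at most $Cn^{15}e^{-cn_0}$, every net point satisfies

$$
cn_0\|\bar u-\bar u^0\|^2\le\sum_{t\le n_0}\min\big[1,\{\ell_t(u)-\ell_t(u^0)\}^2\big]\le2Q_{n_0}(u)+2Q_{n_0}(u^0).
$$

Taking the net point nearest to $\tilde u_N$ proves the second claim. $\square$

From here through the proof of Theorem 3.2, unmarked sums and maxima run over $n_0<t\le n$. Put $D_t=\ell_t-\tilde\ell_t$. Let $\tilde G_t$ be $G_t$ evaluated at the pilot in use at time $t$.

**Lemma A.4.** *The number of epochs is $\lesssim1$. Each epoch has a vector $d\in\mathbb R^5$ such that, within that epoch,*

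$$
D_t=x_t(\psi_0-\tilde\psi_t)+k_t'd+R_t. \tag{A.7}
$$

*The largest $\|d\|$ over the epochs is $\lesssim n^{-1/2}$. Moreover, $\max|D_t|\le C$ with probability tending to one, and*

$$
\sum\big\{|R_t|+D_t^2+\|\tilde G_t-G_t(u^0)\|^2\big\}\lesssim1,\qquad\max(|x_t|+\|\tilde G_t\|)\lesssim1,\qquad\sum\|k_t\|^2\lesssim n.
$$

*Proof.* By Lemma A.3, all pilots lie in $\mathcal U_n$ with probability tending to one.

Let $V_N^0=1+\sum_{t\le N}z_t(u^0)^2$. By Lemma A.1(ii), replacing $u^0$ by a pilot changes this quantity by at most a constant factor. If an epoch runs from $N+1$ to $N^*<n$, the stopping rule and $z_t\le1$ give

$$
V_{N^*}^0\ge c(\log n)V_N^0\ge2V_N^0.
$$

Since $V_n^0\le n+1$, there are at most $1+\log_2(n+1)$ epochs.

Apply Lemma A.1 with $u=\tilde u_N$ and $u^*=u^0$. Parts (i) and (iv), Lemma A.3, (A.2) and $|\zeta|\le C$ give $\zeta^2V\lesssim1$, simultaneously for all epochs. Within an epoch, $\sum z_t(\tilde u_N)^2\le V\log n$. Therefore $\sum\varrho_t^2\lesssim1$ and $\sum\|k_t\|^2\lesssim n$.

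Set $d=(\zeta(V/n)^{1/2},\bar\Delta_N')'$. Then

$$
\zeta z_t+g_t'\bar\Delta_N=x_t\,e'\bar\Delta_N+k_t'd,\qquad e'\bar\Delta_N=\psi_0-\tilde\psi_t+O(\|\bar\Delta_N\|^2).
$$

The remaining claims follow from Lemma A.1(i), (iii) and (A.2). $\square$

Fix an integer $m$. Split $(n_0,n]$ into consecutive blocks $B$ of length $m$, leaving a remainder of fewer than $m$ times. For a block starting at $t$, define the frozen residuals

$$
r_i^\flat=x_i-\mu_t'k_i,\qquad i\in B,
$$

where $x_i$ and $k_i$ are computed with the pilot, $e$ and $V$ of time $t$. Write $r_B^\flat$ for the vector of these residuals. By the definitions of $x_i$ and $k_i$,

$$
r_i^\flat=G_i(\tilde u)'\Delta\quad\text{for an }\mathcal F_{t-1}\text{-measurable }\Delta\text{ with }e'\bar\Delta=1. \tag{A.8}
$$

**Lemma A.5.** *The following hold.*

*(i) $\sum w_t^2=n+o(n)$, with a nonrandom bound on the remainder.*

*(ii) Simultaneously for all epochs, $\big\|\sum_{t\in\mathrm{epoch}}\tilde f_tw_tk_t\big\|\lesssim n^{17/20}$.*

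*(iii) If $y_t$ is predictable and $\max|y_t|\lesssim1$, then $\sum\{\tilde f_t-f_t(0)\}y_t=o_p(n)$.*

*(iv) If $f_t(0)\ge\underline f>0$ for all $t$, then for every fixed $m$,*

$$
A_n\ge\underline f\,\sqrt m\sum_B\min(\|r_B^\flat\|,M)-o_p(n).
$$

*Proof.* (i) If $s_t\le0$, then $w_t^2=M^2\ge1$. If $s_t\ge M$, then $w_t^2\le1$. Thus $-\lambda\le s_t\le M+\lambda M^2$ for all $t$. Now use $\sum(w_t^2-1)=s_{n+1}/\lambda$ and $n_0=o(n)$.

(ii) Let $\mu^{\mathrm{end}}$ be the value after the last update of an epoch. Expand $\|\mu_{t+1}\|^2$ and use $\mu_t'k_t=x_t-r_t$. Summing over the epoch gives

$$
\frac{\|\mu^{\mathrm{end}}\|^2}{2\lambda}+\sum_{\mathrm{epoch}}\tilde f_tw_tr_t=\sum_{\mathrm{epoch}}\tilde f_tw_tx_t+\frac\lambda2\sum_{\mathrm{epoch}}\tilde f_t^2w_t^2\|k_t\|^2. \tag{A.9}
$$

We have $w_tr_t\ge w_t\bar r_t\ge0$ and $\tilde f_t\le1/b$. By Lemma A.4, the two terms on the right are $\lesssim n^{6/5}$ and $\lesssim n^{9/10}$. Hence $\|\mu^{\mathrm{end}}\|\lesssim n^{7/20}$. The sum in (ii) equals $\mu^{\mathrm{end}}/\lambda$.

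(iii) We may truncate $y_t$ at $L$. The martingale part of the sum has increments bounded by $L/b$, so it is $\lesssim n^{7/10}$. When $|D_t|\le c_0/2$, Assumption 3.2 gives

$$
|E(\tilde f_t\mid\mathcal F_{t-1})-f_t(0)|\le C(b+|D_t|). \tag{A.10}
$$

By Lemma A.4, $\sum|D_t|\lesssim\sqrt n$, and the number of times with $|D_t|>c_0/2$ is $\lesssim1$. So the predictable part is $\lesssim n^{4/5}$.

(iv) Summing (A.9) over the epochs and using (iii),

$$
A_n\ge\sum\tilde f_tw_t\bar r_t-o_p(n)\ge\underline f\sum w_t\bar r_t-o_p(n).
$$

On a block $B$, set $w_t^*=\sqrt m\,\bar r_t/\|\bar r_B\|$, or $w_t^*=1$ if $\bar r_B=0$. On the remainder, take $w_t^*=\pm1$ with $w_t^*\bar r_t\ge0$. Then $|w_t^*|\le\sqrt m\le M$. The maximizing property of $w_t$ holds for each sample path, and it gives

$$
\sum w_t\bar r_t\ge\sqrt m\sum_B\|\bar r_B\|+\frac12\sum s_t(w_t^2-1)-\frac12\sum s_t(w_t^{*2}-1).
$$

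By (2.4),

$$
\sum s_t(w_t^2-1)=\frac{s_{n+1}^2}{2\lambda}-\frac\lambda2\sum(w_t^2-1)^2\ge-\lambda M^4n.
$$

On each block, $w_t^{*2}-1$ sums to zero and $s_t$ varies by at most $m\lambda M^2$. Hence $\sum s_t(w_t^{*2}-1)=o(n)$.

Finally,

$$
\|\bar r_B\|\ge\min(\|r_B^\flat\|,M)-\|r_B-r_B^\flat\|.
$$

For a block inside one epoch, (2.4) gives $\|r_B-r_B^\flat\|\le\lambda Mb^{-1}m\sum_{t\in B}\|k_t\|^2$. These errors total $\lesssim n^{7/10}$. The number of other blocks is $\lesssim1$, and each contributes at most $\sqrt mM$ to the claimed bound. $\square$

**Proof of Theorem 3.1.** Part (iii) is the bound $\sum D_t^2\lesssim1$ of Lemma A.4.

For (ii), take $m=3$. In (A.8) we have $\|\bar\Delta\|\ge1/\|e\|\ge c$. For a block starting at $t$, (A.5) shows that the event

$$
\{\|r_B^\flat\|\ge c\}\cup\{|D_t|>C\}
$$

has conditional probability at least $c$ given $\mathcal F_{t-1}$. By Azuma's inequality, at least $cn$ of these events occur, with probability tending to one. Lemma A.4 excludes $|D_t|>C$. Lemma A.5(iv) with $\underline f=c_0$ then gives $P_n(A_n\ge cn)\to1$. Together with Lemma A.5(i), this proves the bound on $\widehat{\mathrm{se}}_n$.

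For (i), equations (2.5) and (A.7) give

$$
\begin{aligned}
A_n(\hat\psi_n-\psi_0)={}&\sum w_t(I_t-\tau)+\sum w_t(\tilde I_t-I_t-\tilde f_tD_t)\\
&+\sum_{\mathrm{epochs}}d'\sum_{t\in\mathrm{epoch}}\tilde f_tw_tk_t+\sum\tilde f_tw_tR_t.
\end{aligned}
$$

By Lemmas A.4 and A.5(ii), the third term is $\lesssim n^{7/20}$ and the fourth is $\lesssim n^{1/5}$.

In the second term, the times with $|D_t|>c_0/2$ contribute $\lesssim n^{1/5}$. At the other times, use $\tilde I_t=\mathrm I(X_t>-D_t)$, Assumption 3.2 and (A.10). The conditional mean of the summand has modulus at most $CM|D_t|(b+|D_t|)$. Its conditional second moment is at most $CM^2(|D_t|+D_t^2/b)$. These bounds sum to $\lesssim n^{3/10}$ and $\lesssim n^{1/2}$, respectively. By Lenglart's inequality, the second term is $o_p(\sqrt n)$.

The first term is a martingale with increments bounded by $\log n$. Its predictable variance is $\tau(1-\tau)\{n+o(n)\}$. The martingale central limit theorem (Hall and Heyde, 1980) yields

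$$
\frac{\hat\psi_n-\psi_0}{\widehat{\mathrm{se}}_n}=\frac{\sum w_t(I_t-\tau)}{\{\tau(1-\tau)\sum w_t^2\}^{1/2}}+o_p(1)\to_dN(0,1).
$$

Since the sequence $P_n$ was arbitrary, all conclusions hold uniformly. $\square$

**Proof of Theorem 3.2.** We first identify the limiting design.

If $\gamma_0<0$, then $h_t-h_t^\circ=(h_1-h_1^\circ)\prod_{i<t}a_0(\eta_i)\to0$ almost surely. If $\gamma_0\ge0$, reversing the innovations shows that $h_t$ stochastically dominates $\omega_0\sum_{j=0}^{t-2}\prod_{i=1}^ja_0(\eta_i)$. This sum diverges almost surely, because its terms do not tend to zero. In both cases $1/h_t-1/h_t^\circ\to_p0$.

With (A.2), this gives $p_t-p_t^\circ\to_p0$ at $u^0$. Unroll (2.2). The term of lag $j$ is bounded by $2\rho^{I_{t-1}+\dots+I_{t-j}}$, whose $L^4$ norm decays geometrically in $j$. Thus $G_t(u^0)-G_t^\circ\to0$ in $L^4$. By Lemma A.4,

$$
n^{-1}\sum\|\tilde G_t-G_t^\circ\|^2\to_p0. \tag{A.11}
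$$

Letting $t\to\infty$ in (A.5) gives $\Delta'J\Delta\ge c\|\bar\Delta\|^2$. So $\bar J$ is positive definite. If $\gamma_0<0$, the first coordinate of $G_t^\circ$ is positive, and $J$ is positive definite too. If $\gamma_0\ge0$, that coordinate vanishes.

Put

$$
\mathcal I=\min\{\Delta'J\Delta:e_0'\bar\Delta=1\}.
$$

In both cases $\sigma^2=\tau(1-\tau)/(f^2\mathcal I)$, and $f_t(0)=f$. By Theorem 3.1(i) and Lemma A.5(i), it suffices to show that $A_n/n\to_pf\sqrt{\mathcal I}$.

*Upper bound.* Let $\Delta$ attain $\mathcal I$. In each epoch,

$$
\tilde G_t'\Delta=x_t\,e'\bar\Delta+k_t'\big(\Delta_1(V/n)^{1/2},\bar\Delta'\big)'.
$$

The last vector is bounded, and $e'\bar\Delta-1\lesssim n^{-1/2}$. Lemma A.5(i)–(iii), the Cauchy–Schwarz inequality, (A.11) and the ergodic theorem give

$$
A_n=f\sum w_t\tilde G_t'\Delta+o_p(n)\le nf\sqrt{\mathcal I}+o_p(n).
$$

*Lower bound.* Choose a block $B$ uniformly at random. With probability tending to one it lies in a single epoch. By (A.8), we then have

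$$
\frac{\|r_B^\flat\|^2}{m}\ge\mathcal I_B:=\min_{e'\bar\Delta=1}\frac1m\sum_{t\in B}(\tilde G_t'\Delta)^2.
$$

By Lemma A.5(iv) and Markov's inequality, it suffices to show that $\mathcal I_B\to_p\mathcal I$ when first $n\to\infty$ and then $m\to\infty$. In this iterated limit, $m^{-1}\sum_B\tilde G_t\tilde G_t'\to_pJ$, by (A.11) and the ergodic theorem. When $\gamma_0<0$, the claim follows because $J$ is positive definite.

Suppose $\gamma_0\ge0$, and write $\tilde G_t=(z_t,g_t')'$. Since $\Delta_1$ is unrestricted, we may rescale $z_t$ to have mean square one on $B$. It is then enough to prove

$$
\frac{\big\|\sum_Bz_tg_t\big\|}{\sqrt m\,\|z_B\|}\to_p0. \tag{A.12}
$$

The ratio of consecutive sums $1+\beta+\dots+\beta^{t-2}$ is $\max(\beta,1)+O(1/t)$, uniformly in $\beta>0$. Combine this with the formula for $z_t$, the bound $\sum D_t^2\lesssim1$, consistency of the pilot slopes, and $h_t\to_p\infty$. For fixed $m$, on the random block,

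$$
\log z_{t+1}-\log z_t=\log\max(\beta_0,1)-\log a_0(\eta_t)+o_p(1).
$$

The leading terms are the steps of a nondegenerate random walk. By the Kolmogorov–Rogozin inequality (Petrov, 1995), a sum of $j$ such steps lies in any given unit interval with probability at most $C/\sqrt j$.

Let $N_B$ count the $t\in B$ with $z_t\ge m^{-1}\max_Bz_i$. At any two such times, the values of $\log z_t$ differ by at most $\log m$. Counting pairs gives $N_B^2=O_p(m^{3/2}\log m)$, so $N_B/m\to_p0$. Splitting the sum in (A.12) at this threshold bounds its left side by

$$
\Big(\frac{N_B}{m}\Big)^{1/4}\Big(\frac1m\sum_B\|g_t\|^4\Big)^{1/4}+m^{-3/2}\sum_B\|g_t\|.
$$

This tends to zero in probability in the iterated limit. $\square$

**Proof of Theorem 3.3.** The construction uses optional stopping through the law of the iterated logarithm, as in Robbins (1952).

*The process.* Choose $\beta_0\in(\sqrt{2\tau},1)$, $\alpha_{0\pm}=\alpha=(1-\beta_0)/4$ and $\omega_0=\delta_0=v_1=1$. Let $U_t$ be i.i.d., uniform on $(0,2)$ with probability $2\tau$ and equal to zero otherwise. Given a predictable sequence $H_t\ge1$, set

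$$
\epsilon_t=\begin{cases}-U_tv_t,&U_t>0,\\v_t+H_t,&U_t=0.\end{cases}
$$

Assumptions 3.1–3.3 hold for small $c_0$, and $I_t=\mathrm I(U_t>1)$. Since $v_{t+1}\le1+(1+\beta_0)v_t/2+\alpha H_t$, there is a constant $C_1$ with

$$
1\le v_t\le C_1\max_{i\le t}H_i. \tag{A.13}
$$

Put $q_t=1/v_t$ and $S_t=\sum_{i=2}^tq_i(I_i-\tau)$.

Start with $n_1=1$ and $H_1=1$. At stage $j\ge2$, let $T_j$ be the first $t>n_{j-1}$ with $S_t\ge j\sqrt t$, capped at $\lfloor\sqrt{n_j}\rfloor$. Set

$$
H_t=1\quad(n_{j-1}<t\le T_j),\qquad H_t=(n_j/T_j)^{1/2}\quad(T_j<t\le n_j).
$$

If $H_t$ stayed equal to one after $n_{j-1}$, the martingale $S_t$ would have bounded increments and conditional variances bounded away from zero. Such a martingale satisfies $\limsup S_t/\sqrt t=\infty$ almost surely (Stout, 1970). We can therefore choose a nonrandom $n_j\ge(n_{j-1}+1)^2$ so large that

$$
P(S_{T_j}\ge j\sqrt{T_j})\ge1-1/j.
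$$

Write $n=n_j$, $T=T_j$ and $H=(n/T)^{1/2}$. Then $H\ge\sqrt{n_{j-1}}$, so $H$ is at least as large as every earlier $H_t$. By (A.13), $q_t\ge1/(C_1H)$ for all $t\le n$.

If a positive return after time $T$ is followed by $i$ negative returns, the next VaR is at least $\alpha H\beta_0^i$. Since $2\tau<\beta_0^2$, we obtain $E(q_t^2\mid\mathcal F_T)\le C/H^2+(2\tau)^{t-T-1}$ for $T<t\le n$. Therefore

$$
\sum_{T<t\le n}E(q_t^2\mid\mathcal F_T)\le CT,\qquad\sum_{T<t\le n}E(q_t\mid\mathcal F_T)\le C\sqrt{nT}. \tag{A.14}
$$

In particular, $S_n-S_T=O_p(\sqrt T)$.

*The estimator.* Sums now run over $2\le t\le n$. Let $\phi_0$ be the true coefficient vector and $\check\phi$ the estimator (3.1). Put $m_t=\check\phi'Z_t/v_t$. Up to a constant, the criterion at $\check\phi$ is

$$
\sum\{\tau m_t+(-\eta_t-m_t)^+\}.
$$

The coordinates of $Z_t/v_t$ are nonnegative and $\phi_0'Z_t/v_t=1$, so they are bounded.

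Fix $K$, and consider the event that the slope error is at most $K/\sqrt n$. On this event, with $a=\check\omega_n-1$ and $K_1=CK$,

$$
|m_t-1-aq_t|\le K_1/\sqrt n.
$$

Fix $K_2>C_1K_1$, and put $a^*=K_2/\sqrt T$, which tends to zero.

Suppose first that $a\le a^*$. Increasing the intercept is feasible, so optimality gives $\sum q_t\{\mathrm I(-\eta_t>m_t)-\tau\}\le0$. Hence

$$
S_n\le\sum q_t\,\mathrm I\big(1<U_t\le1+a^*q_t+K_1/\sqrt n\big). \tag{A.15}
$$

The terms with $t>T$ total $O_p(\sqrt T)$, by (A.14). The terms with $t\le T$ total at most

$$
\#\{t\le T:1<U_t\le1+(K_1+K_2)/\sqrt T\}.
$$

Apply Chernoff's bound to each integer value of $T$, and then the Borel–Cantelli lemma. This count is $O(\sqrt T)$ almost surely. On the other hand, $S_n\ge j\sqrt T-O_p(\sqrt T)$ with probability tending to one. So the probability of (A.15) tends to zero.

Suppose next that $a>a^*$. Since $H\sqrt T=\sqrt n$, every $t\le n$ satisfies

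$$
m_t\ge1+K_3/\sqrt n,\qquad K_3=K_2/C_1-K_1>0.
$$

The direction $-\phi_0$ is feasible, so optimality gives $\sum\{\mathrm I(-\eta_t\ge m_t)-\tau\}\ge0$. Thus

$$
\sum\{\mathrm I(U_t\ge1+K_3/\sqrt n)-\tau\}\ge0.
$$

These summands are i.i.d. with mean $-\tau K_3/\sqrt n$. By Chebyshev's inequality, this event has probability at most $C/K_3^2$.

Let $j\to\infty$ and then $K_2\to\infty$. The probability that the slope error is at most $K/\sqrt{n_j}$ tends to zero. Since $K$ was arbitrary, the theorem follows. $\square$
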